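# ABSOLUTE CONVERGENCE OF CYCLIC $I_0$ PROJECTIONS IN THE MIXTURE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the total distance travelled by the EM algorithm for a mixing distribution. Suppose that some optimal mixing distribution has finite divergence $H$ from the starting point. On an arbitrary parameter space, we prove that the distances between successive fitted marginals sum to at most $C\sqrt{H\log(2+H)}$, where $C$ is an absolute constant. The distance is the $L_1$ distance between likelihood ratios under the data distribution, which is total variation for a correctly specified model with common support. The mixing distributions themselves can travel infinitely far in total variation. If the parameter space has $K$ points, however, their path from the uniform start has length at most $CK2^{K/2}\sqrt{\log K}$ for every kernel and all data. For all large $K$ there are models in which this length is at least $2^{c\sqrt K}$.

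Key words and phrases: EM algorithm, Mixing distribution, Path length, Data augmentation.

## 1 Introduction

This paper strengthens the convergence theorems for the EM iteration of a mixing distribution to theorems on absolute convergence, with bounds that do not depend on the model. We begin with the notation.

Let $(\mathcal X,\mathcal A)$ and $(\Theta,\mathcal B)$ be measurable spaces, and let $f:\mathcal X\times\Theta\to[0,\infty)$ be jointly measurable. Let $m$ be a probability measure on $\mathcal X$, which may be a population or an empirical distribution. For a measure $\sigma$ on $\Theta$ put $m_\sigma(x)=\int f(x,\theta)\,d\sigma(\theta)$. The iteration is $\pi_{n+1}=T_m(\pi_n)$, where

$$dT_m(\sigma)=g_\sigma\,d\sigma,\qquad g_\sigma(\theta)=\int\frac{f(x,\theta)}{m_\sigma(x)}\,dm(x).$$

We write $I_0(P,Q)=\int\log(dQ/dP)\,dQ$, and $\|P-Q\|$ for the $L_1$ distance between densities. A probability measure $\pi^*$ is *optimal* if $0<m_{\pi^*}<\infty$ $m$-a.e. and

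$$D(\theta):=\int\frac{f(x,\theta)}{m_{\pi^*}(x)}\,dm(x)\le1\qquad\text{for all }\theta. \tag{1.1}$$

This is the usual condition for $m_{\pi^*}$ to be the $I_0$ projection of $m$ on the mixtures; see Lemma 2.5 of Shyamalkumar (1996). For empirical $m$ it characterizes the maximum likelihood estimators. Throughout the paper we fix an optimal $\pi^*$ and assume

$$H:=I_0(\pi_0,\pi^*)<\infty. \tag{1.2}$$

Under (1.2), Shyamalkumar (1996, Theorems 3.2 and 3.3) showed that the likelihood gaps are summable and that the marginals $m_{\pi_n}$ converge. Weak convergence of $\pi_n$ follows when convergence of the marginals forces it. For finite $\Theta$ the iterates converge without identifiability. This is Theorem 3.4 of that paper, and it goes back to Csiszár & Tusnády (1984). Later work on infinite $\Theta$ includes Resmerita, Engl & Iusem (2007), Chae, Martin & Walker (2017) and Pouchol & Verdier (2020). Aubin-Frankowski, Korba & Léger (2022) obtain a $1/n$ rate for the likelihood by viewing the iteration as mirror descent.

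Summability of the likelihood gaps bounds the length of the first $n$ steps only by a multiple of $\sqrt{H\log n}$. For definable likelihoods in finite dimension one can use Łojasiewicz inequalities, as in Noll (preprint), but their constants depend on the model. Length bounds depending only on the dimension and the diameter are known for Euclidean gradient descent on convex functions (Manselli & Pucci, 1991; Gupta, Balakrishnan & Ramdas, 2021). They do not apply to $T_m$, whose geometry degenerates at the boundary of the simplex.

We prove three results which, to our knowledge, are new. The letters $C$ and $c$ always denote positive absolute constants.

1. For arbitrary $\Theta$, assumption (1.2) alone gives
$$\sum_{n\ge0}\int\frac{|m_{\pi_{n+1}}-m_{\pi_n}|}{m_{\pi^*}}\,dm\le C\sqrt{H\log(2+H)}.$$
2. If $\Theta$ has $K$ points and $\pi_0$ charges all of them, then $\sum_n\|\pi_{n+1}-\pi_n\|$ is bounded in terms of $K$ and $\pi_0$ only. For uniform $\pi_0$ the bound is $CK2^{K/2}\sqrt{\log K}$.
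3. No bound polynomial in $K$ is possible: for large $K$ the length from the uniform start can be $2^{c\sqrt K}$ or more.

For the first result we show that the increments of the iteration nearly satisfy a linear recursion governed by a data augmentation operator. This is a quantitative form of the linearization in Dempster, Laird & Rubin (1977). The errors are small only in $L_1$, while the recursion is stable only in $L_2$. We pass between the two norms by the Chebyshev expansion of Carne (1985). For the second result we show that substantial movement is confined to a bounded number of dyadic time scales. A related separation of scales is used for linear programming by Vavasis & Ye (1996).

Section 2 collects the inequalities we need. Section 3 proves the first two results and applies them to maximum likelihood estimation. Section 4 proves the third.

## 2 Inequalities for the $I_0$ Divergence

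Put $a(x,\theta)=f(x,\theta)/m_{\pi^*}(x)$ and $u_\sigma=m_\sigma/m_{\pi^*}$. Then $\int u_\sigma\,dm=\int D\,d\sigma$. In particular $D=1$ $\pi^*$-a.e. For a finite measure $\sigma$ define

$$F(\sigma)=\int(u_\sigma-1-\log u_\sigma)\,dm+\int(1-D)\,d\sigma=\sigma(\Theta)-1-\int\log u_\sigma\,dm. \tag{2.1}$$

Both integrands in the first expression are non-negative. For a probability measure, $F(\sigma)$ is the gap in log-likelihood between $\sigma$ and $\pi^*$. Normalizing $\sigma$ to have mass one does not increase $F$. The posterior is $\sigma(d\theta|x)=a(x,\theta)\sigma(d\theta)/u_\sigma(x)$. We abbreviate $u_{\pi_n}$, $g_{\pi_n}$ and $F(\pi_n)$ to $u_n$, $g_n$ and $F_n$.

Let $h(P,Q)$ be the $L_2$ distance between the square roots of the densities. We use the standard inequalities

$$\|P-Q\|^2\le2I_0(P,Q),\qquad h(P,Q)^2\le I_0(P,Q).$$

The first lemma is the ascent identity of the EM algorithm.

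**Lemma 2.1** *Let $\sigma$ be a probability measure with $F(\sigma)<\infty$, and let $q=T_m(\sigma)$. Then*

$$F(\sigma)-F(q)=I_0(\sigma,q)+\int I_0\big(q(\cdot|x),\sigma(\cdot|x)\big)\,dm(x).$$

PROOF. The law $m(dx)\sigma(d\theta|x)$ has $\theta$-marginal $q$. Almost surely under this law,

$$\log\frac{u_q(x)}{u_\sigma(x)}=\log g_\sigma(\theta)+\log\frac{d\sigma(\cdot|x)}{dq(\cdot|x)}(\theta).$$

Both terms on the right have integrable negative parts, so we may integrate term by term. □

The next lemma is Theorem 3.2 of Shyamalkumar (1996); see also Csiszár & Tusnády (1984).

**Lemma 2.2** *For all $n$, $I_0(\pi_{n+1},\pi^*)\le I_0(\pi_n,\pi^*)-F_n$. Hence $\sum_nF_n\le H$.*

PROOF. By induction $\pi^*\ll\pi_n$, so $u_n>0$ $m$-a.e. Where $D(\theta)=1$, Jensen's inequality gives $\log g_n(\theta)\ge-\int a(x,\theta)\log u_n(x)\,dm(x)$. Integrate with respect to $\pi^*$. □

Thus $F_n$ decreases and $F_n\le H/(n+1)$. Define

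$$\delta_n=\sqrt{F_n-F_{n+1}},\qquad e_j=\sqrt{2^jF_{2^j}}.$$

Lemma 2.1 gives

$$\|\pi_{n+1}-\pi_n\|\le\sqrt2\,\delta_n,\qquad h(\pi_n,\pi_{n+1})\le\delta_n,\qquad \int\|\pi_{n+1}(\cdot|x)-\pi_n(\cdot|x)\|^2dm\le2\delta_n^2. \tag{2.2}$$

The Cauchy–Schwarz inequality and the monotonicity of $F_n$ give

$$\delta_0\le\sqrt H,\qquad\sum_{2^j\le n<2^{j+1}}\delta_n\le e_j,\qquad\sum_{j\ge0}e_j^2\le2H. \tag{2.3}$$

Since $(1-u)^2/(1+u)\le2(\sqrt u-1)^2\le2(u-1-\log u)$, we also have

$$\int\frac{(1-u_n)^2}{1+u_n}\,dm\le2F_n. \tag{2.4}$$

**Lemma 2.3** *For any indices $k$ and $l$,*

$$\int(\sqrt{u_k}-\sqrt{u_l})^2dm\le h(\pi_k,\pi_l)^2,\qquad\int u_k\,\|\pi_k(\cdot|x)-\pi_l(\cdot|x)\|^2dm\le4h(\pi_k,\pi_l)^2.$$

PROOF. Let $p_k=d\pi_k/d\pi_0$. Fix $x$ and consider the vectors $y_k=\sqrt{a(x,\cdot)p_k}$ and $y_l=\sqrt{a(x,\cdot)p_l}$ in $L_2(\pi_0)$. They have lengths $\sqrt{u_k}$ and $\sqrt{u_l}$. Let $\alpha$ be the angle between them. Then $\|y_k-y_l\|_2$ is at least $|\sqrt{u_k}-\sqrt{u_l}|$, and at least $\sqrt{u_k}\sin\alpha$.

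The posterior densities are the squares of the corresponding unit vectors. By Cauchy–Schwarz, their $L_1$ distance is at most $2\sin(\alpha/2)\cdot2\cos(\alpha/2)=2\sin\alpha$. Finally, $\int\|y_k-y_l\|_2^2\,dm\le h(\pi_k,\pi_l)^2$ because $D\le1$. □

## 3 Absolute Convergence Results for $T_m$

The first sub-section treats the marginals on a general parameter space. The second treats the iterates on a finite one. The two are independent of each other.

### 3.1 Case 1: Arbitrary parameter space

Let $p_k=d\pi_k/d\pi_0$ and $w_k=p_{k+1}-p_k$. Let $\eta_k(\theta|x)=a(x,\theta)p_k(\theta)/u_k(x)$ be the posterior density. Fix an index $s$, and for $w\in L_1(\pi_0)$ define

$$Aw(x)=\int a(x,\theta)w(\theta)\,d\pi_0(\theta),\qquad Ww(\theta)=\int\eta_s(\theta|x)\,Aw(x)\,dm(x),\qquad S=I-W.$$

Then $Aw_k=u_{k+1}-u_k$. When $D\equiv1$, $W$ is the data augmentation operator of Tanner & Wong (1987) with stationary law $\pi_s$. In all cases $A:L_1(\pi_0)\to L_1(m)$ and $W$ are contractions, so $S$ has norm at most $2$ on $L_1(\pi_0)$.

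Let $\mathcal H$ be the Hilbert space of functions that vanish on $\{p_s=0\}$ and satisfy $\|w\|_{\mathcal H}^2=\int w^2/p_s\,d\pi_0<\infty$. Note that $\|w\|_1\le\|w\|_{\mathcal H}$.

**Lemma 3.1** *Let $w\in\mathcal H$, let $L\ge1$ and $0\le k\le L$ be integers, and let $R>0$. Then*

$$\|AS^Lw\|_1\le L^{-1/2}\|w\|_{\mathcal H},\qquad\|S^kw\|_1\le5^R\|w\|_1+2e^{-R^2/2L}\|w\|_{\mathcal H}.$$

PROOF. By Cauchy–Schwarz, $(Aw)^2\le u_s\,A(w^2/p_s)$. So $A$ is a contraction from $\mathcal H$ to $L_2(u_s^{-1}m)$, and $W=A^*A$ for these spaces. Hence $W$ and $S$ are self-adjoint on $\mathcal H$, with spectra in $[0,1]$. Since $\int u_s\,dm\le1$,

$$\|AS^Lw\|_1^2\le\langle WS^{2L}w,w\rangle_{\mathcal H}\le\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2L}\,\|w\|_{\mathcal H}^2\le\|w\|_{\mathcal H}^2/L.$$

For the second bound, let $X_k$ be a simple random walk and let $Q_i$ be the Chebyshev polynomial defined by $Q_i(\cos t)=\cos it$. The identity $\cos^kt=\mathrm E\cos(X_kt)$ gives

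$$S^k=\sum_i\mathrm P(|X_k|=i)\,Q_i(S).$$

On $\mathcal H$ each $Q_i(S)$ has norm at most one. On $L_1$ it has norm at most $5^i$, by the recursion $Q_{i+1}(S)=2SQ_i(S)-Q_{i-1}(S)$. Use the $L_1$ bound for $i\le R$. For $i>R$ use the $\mathcal H$ bound and Hoeffding's inequality $\mathrm P(|X_k|>R)\le2e^{-R^2/2L}$. □

**Lemma 3.2** *For every $k$,*

$$\|w_{k+1}-Sw_k\|_1\le8\delta_k\big(\sqrt{F_k}+h(\pi_s,\pi_{k+1})\big).$$

PROOF. Put $\Delta_x=\eta_{k+1}(\cdot|x)-\eta_k(\cdot|x)$. We have $p_{k+1}=\int\eta_k\,dm$ and $Dp_k=\int u_k\eta_k\,dm$. Therefore

$$w_{k+1}=\int\Delta_x\,dm,\qquad Dw_k=\int u_k\Delta_x\,dm+\int(u_{k+1}-u_k)\eta_{k+1}\,dm.$$

Subtracting, and using the definition of $W$, we get

$$w_{k+1}-Sw_k=\int(1-u_k)\Delta_x\,dm-(1-D)w_k+\int(u_{k+1}-u_k)(\eta_s-\eta_{k+1})\,dm.$$

We bound the $L_1$ norms of the three terms.

By (2.2) and Lemma 2.3, $\int(1+u_k)\|\Delta_x\|_1^2\,dm\le6\delta_k^2$. With (2.4) and Cauchy–Schwarz, the first term is at most $\sqrt{12F_k}\,\delta_k$.

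For the second, write $w_k=(\sqrt{p_{k+1}}-\sqrt{p_k})(\sqrt{p_{k+1}}+\sqrt{p_k})$. By (2.1), $\int(1-D)^2d\pi_l\le F_k$ for $l=k,k+1$. So this term is at most $2\sqrt{F_k}\,\delta_k$.

For the third, use

$$|u_{k+1}-u_k|\le2\sqrt{u_{k+1}}\,\big|\sqrt{u_{k+1}}-\sqrt{u_k}\big|+\big(\sqrt{u_{k+1}}-\sqrt{u_k}\big)^2.$$

Lemma 2.3 and $\|\eta_s(\cdot|x)-\eta_{k+1}(\cdot|x)\|_1\le2$ bound this term by $4\delta_kh(\pi_s,\pi_{k+1})+2\delta_k^2$. Adding the three bounds and using $\delta_k\le\sqrt{F_k}$ proves the lemma. □

**Lemma 3.3** *For all integers $s\ge0$ and $L\ge1$, and all $R>0$,*

$$\|u_{s+L+1}-u_{s+L}\|_{L_1(m)}\le\frac{2\delta_s}{\sqrt L}+C\Big(5^R\sqrt{LF_s}+e^{-R^2/2L}\Big)\sum_{k=s}^{s+L}\delta_k.$$

PROOF. Let $\kappa=\sqrt{(L+1)F_s}$. For $s\le k\le s+L+1$ we have $h(\pi_s,\pi_k)\le\delta_s+\dots+\delta_{s+L}\le\kappa$. The increments $w_k$ need not lie in $\mathcal H$, so we replace them by

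$$z_k=2\sqrt{p_s}\,(\sqrt{p_{k+1}}-\sqrt{p_k}),\qquad s\le k\le s+L.$$

Then $\|z_k\|_{\mathcal H}\le2\delta_k$. Also

$$w_k-z_k=(\sqrt{p_{k+1}}-\sqrt{p_k})(\sqrt{p_{k+1}}+\sqrt{p_k}-2\sqrt{p_s}),$$

so $\|w_k-z_k\|_1\le2\kappa\delta_k$.

Put $\xi_k=z_{k+1}-Sz_k$ for $s\le k<s+L$. These bounds and Lemma 3.2 give

$$\|\xi_k\|_{\mathcal H}\le2(\delta_k+\delta_{k+1}),\qquad\|\xi_k\|_1\le20\kappa(\delta_k+\delta_{k+1}).$$

Now

$$Aw_{s+L}=A(w_{s+L}-z_{s+L})+AS^Lz_s+\sum_{i=0}^{L-1}AS^{L-1-i}\xi_{s+i}.$$

The first term has norm at most $2\kappa\delta_{s+L}$. Apply the first bound of Lemma 3.1 to the second term, and the second bound to each term of the sum. □

**Theorem 3.1** *Let $\Theta$ be arbitrary and assume (1.2). Then $m_{\pi_n}/m_{\pi^*}\to1$ in $L_1(m)$, and*

$$\sum_{n\ge0}\int\frac{|m_{\pi_{n+1}}-m_{\pi_n}|}{m_{\pi^*}}\,dm\le C\sqrt{H\log(2+H)}.$$

*If the $f(\cdot,\theta)$ are probability densities with common support and $m$ has density $m_{\pi^*}$, the left side equals $\sum_n\|m_{\pi_{n+1}}-m_{\pi_n}\|$.*

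PROOF. By (2.4), $\|u_n-1\|_{L_1(m)}\le2\sqrt{F_n}\to0$.

Let $j_0=\lceil\log_2(1+H)\rceil$. The $n$-th term of the series is $\|Aw_n\|_1\le\sqrt2\,\delta_n$. By (2.3), the terms with $n<2^{j_0+2}$ contribute at most $C\sqrt{H(j_0+2)}$.

Now let $j=j_0+i$ with $i\ge1$, so that $F_{2^j}\le2^{-i}$. Take $L=\lfloor i^{3/2}\rfloor\le2^j$ and $R=i/5$. For each $n\in[2^{j+1},2^{j+2})$ apply Lemma 3.3 with $s=n-L\ge2^j$. All indices $k$ that occur lie in $[2^j,2^{j+2})$, and each belongs to at most $L+1$ of the windows $[s,s+L]$. The sum of the $\delta_k$ over this range is at most $2e_j$. Hence

$$\sum_{2^{j+1}\le n<2^{j+2}}\|Aw_n\|_1\le Ce_j\Big(L^{-1/2}+L^{3/2}\,5^{i/5}2^{-i/2}+Le^{-\sqrt i/50}\Big)\le Ce_j\,i^{-3/4},$$

where we used $5^{1/5}<\sqrt2$. Since $\sum i^{-3/2}<\infty$ and $\sum e_j^2\le2H$, these blocks contribute at most $C\sqrt H$ in total. □

**Remark 3.1** In the setting of Theorem 3.3 of Shyamalkumar (1996), convergence of $u_n$ in $L_1(m)$ implies convergence of the marginals in total variation, by Scheffé's theorem. So Theorem 3.1 recovers that result. Suppose further that $\Theta$ is compact metric, $\theta\mapsto a(\cdot,\theta)$ is continuous into $L_1(m)$, and $\sigma\mapsto u_\sigma$ is injective. Then $\|u_\sigma-u_{\sigma'}\|_{L_1(m)}$ metrizes the weak topology, and the iterates have finite length in this metric.

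The following example shows that the marginals cannot be replaced by the mixing distributions in total variation.

**Example 3.1** Let $\mathcal X=\Theta=\{-1,1\}^{\mathbb N}$, let $m$ and $\pi^*$ be uniform, and let

$$f(x,\theta)=\prod_{j\ge1}(1+2^{-j}x_j\theta_j).$$

This kernel is continuous and positive on a compact space. It is identifiable, since it multiplies each Walsh coefficient by a non-zero number. Let $\pi_0$ be the product measure with means $b_j=1/(j+1)$. Then $H=-\frac12\sum\log(1-b_j^2)<\infty$.

The iterates are product measures, and the $j$-th mean follows the map $b\mapsto b(1-4^{-j})/(1-4^{-j}b^2)$. Each step lowers $b$ by between $\frac344^{-j}b$ and $4^{-j}b$. So $b\ge b_j/4$ up to time $4^j$, and

$$\sum_{4^{j-1}\le n<4^j}\|\pi_{n+1}-\pi_n\|\ge\tfrac9{64}\,b_j.$$

Hence $\sum_n\|\pi_{n+1}-\pi_n\|=\infty$. In particular $\sum_n\delta_n=\infty$, so Theorem 3.1 cannot be obtained by summing (2.2). □

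### 3.2 Case 2: Finite parameter space

Let $\Theta$ have $K\ge2$ points, all charged by $\pi_0$. Put

$$\bar H=\max(1,H),\qquad\Lambda=\max\Big(1,\ \max_\theta\log\frac1{\pi_0(\theta)}\Big),$$

so that $\bar H\le\Lambda$. Let $r$ be the dimension of the span of the functions $f(\cdot,\theta)$, modulo $m$-null sets, and let

$$N=\sum_{i=1}^{r+1}\binom{K+1}{i}\le\min\{2^{K+1},(K+2)^{r+1}\}.$$

We first compare $F$ with a symmetric convex function. In $L_1(m)\times\mathbb R$ let

$$v_\theta=(a(\cdot,\theta),\,1-D(\theta)),\qquad v_*=(1,0)=\sum_\theta\pi^*(\theta)v_\theta.$$

These vectors span a space $V$ of dimension at most $\min(K,r+1)$. For a real vector $z$ indexed by a subset of $\Theta\cup\{*\}$, write $v(z)=\sum z_iv_i$. On $V$ define

$$\Psi(w,t)=\int\frac{w^2}{1+|w|}\,dm+|t|.$$

This function is even and convex, and $\Psi(\lambda v)\le\lambda^2\Psi(v)$ for $\lambda\ge1$. For $w>-1$ we have

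$$\frac{w^2}{2(1+|w|)}\le w-\log(1+w)\le\frac{w^2}{1+w}.$$

So for $\sigma\ge0$ and $0<\gamma\le1$,

$$\Psi(v(\sigma)-v_*)\le2F(\sigma),\qquad\text{and}\qquad F(\sigma)\le\frac2\gamma\,\Psi(v(\sigma)-v_*)\ \text{ if }u_\sigma\ge\gamma. \tag{3.1}$$

The next lemma says that if a slight change of $\pi_s$ fits the data much better, then the algorithm achieves such a fit by time $2s$.

**Lemma 3.4** *Let $s\ge\Lambda$ be an integer and let $0<\gamma\le1/32$. Suppose that a vector $\rho$ on $\Theta$ satisfies*

$$0\le\rho\le2^{K+3}\pi_s,\qquad\|\rho-\pi_s\|\le\gamma,\qquad\Psi(v(\rho)-v_*)\le\gamma^3\bar H/s. \tag{3.2}$$

*Then $sF_{2s}\le CK\sqrt\gamma\,\bar H$.*

PROOF. Let $\sigma'=(1-\gamma)\rho+\gamma\pi^*$, let $\sigma$ be its normalization, and let $q=T_m(\sigma)$. The mass of $\sigma'$ is within $\gamma$ of one, and $u_{\sigma'}\ge\gamma$. Using (3.1), we get

$$\sigma\le2\sigma',\qquad q\le\sigma'/\gamma,\qquad\|\sigma-\pi_s\|\le4\gamma,\qquad F(\sigma)\le2\gamma^2\bar H/s.$$

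By Lemma 2.1, $I_0(\sigma,q)\le F(\sigma)\le2\gamma^2$. Hence $\|q-\pi_s\|\le6\gamma$.

If $q(\theta)>0$, then $g_k(\theta)/g_\sigma(\theta)$ is the mean of $u_\sigma/u_k$ under the probability measure $a(\cdot,\theta)m/(u_\sigma g_\sigma(\theta))$. The mixture of these measures with weights $q(\theta)$ is $m$. As in Csiszár & Tusnády (1984), Jensen's inequality gives

$$\sum_\theta q(\theta)\log g_k(\theta)\ge I_0(\sigma,q)+F_k-F(\sigma).$$

Summing over $s\le k<2s$, we obtain

$$sF_{2s}\le sF(\sigma)+I_0(\pi_s,q). \tag{3.3}$$

Write $I_0(\pi_s,q)=\sum_\theta\phi(\pi_s(\theta),q(\theta))$, where $\phi(p,q)=q\log(q/p)-q+p\ge0$. Let $M=2^{K+4}/\gamma$. We split $\Theta$ into three groups and suppress the argument $\theta$.

(i) Suppose $q\le M\pi_s$. Then $\phi(\pi_s,q)\le|q-\pi_s|\log M$. These points contribute at most $6\gamma\log M$.

At every other point $\sigma'\le\gamma q/2+\gamma\pi^*$. Since $q\le\sigma'/\gamma$, it follows that $q\le2\pi^*$ and $\sigma\le4\gamma\pi^*$ there.

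(ii) Suppose $M\pi_s<q\le8\sigma$. With $\lambda=32\gamma$ we have $\pi_s<q\le(1-\lambda)\pi_s+\lambda\pi^*$. The function $\phi(\pi_s,\cdot)$ is convex, vanishes at $\pi_s$ and increases beyond it. So $\phi(\pi_s,q)\le\lambda\phi(\pi_s,\pi^*)$. By Lemma 2.2 these points contribute at most $32\gamma H$.

(iii) Suppose $q>M\pi_s$ and $q>8\sigma$. Since $\log8>2$, we have $q\le\phi(\sigma,q)\le2\gamma^2\bar H/s$. We need a lower bound for $\pi_s$ at such a point. Here $\pi^*\ge q/2>0$, so $D=1$ and $a\le1/\pi^*$. Also $(u-2)^+\le(u-1)^2/(1+|u-1|)$. Jensen's inequality and (3.1) give

$$\frac1{g_k}\le\int a\,u_k\,dm\le2+\frac1{\pi^*}\int(u_k-2)^+dm\le2+\frac{4F_k}{q}.$$

Put $y=sq/(2\bar H)\le\gamma^2$. By the concavity of the logarithm and $\sum F_k\le\bar H$,

$$\log(1/\pi_s)\le\Lambda+s\log(2+2/y).$$

Since $\Lambda\le s$,

$$\phi(\pi_s,q)\le q\log(1/\pi_s)\le2\bar Hy\big(1+\log(2+2/y)\big)\le C\gamma\bar H.$$

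The three groups together give $I_0(\pi_s,q)\le C\gamma(K+\log(1/\gamma))\bar H$. Insert this in (3.3). □

We now show that such a $\rho$ exists at most dyadic times. Let $\|\cdot\|_j$ be the norm on $V$ with unit ball $\{\Psi\le2\bar H2^{-j}\}$. The growth property of $\Psi$ and (3.1) give

$$\|\cdot\|_{j+1}\ge\sqrt2\,\|\cdot\|_j,\qquad\|v(\pi_{2^j})-v_*\|_j\le1. \tag{3.4}$$

Consider the non-empty sets $B\subset\Theta\cup\{*\}$ for which $(v_i)_{i\in B}$ is linearly independent. There are at most $N$ of them. For $1\le k\le|B|$ define

$$\lambda_j(B,k)=\min_{E\subset\mathbb R^B,\ \dim E=k}\ \max_{z\in E,\ |z|_2=1}\|v(z)\|_j,$$

where $E$ runs over subspaces and $|\cdot|_p$ is the $\ell_p$ norm. For $0<\beta<1$, call $j$ *$\beta$-regular* if none of these numbers lies in $[\beta,1/\beta]$. By (3.4), each of them grows by a factor of at least $\sqrt2$ from $j$ to $j+1$. Therefore

$$\#\{j:\ j\text{ is not }\beta\text{-regular}\}\le KN\big(1+4\log_2(1/\beta)\big). \tag{3.5}$$

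**Lemma 3.5** *Let $0<\gamma\le1/32$, $d=K+1$ and $\beta=\gamma^3/(4d\,3^{d+1})$. If $j$ is $\beta$-regular, then (3.2) has a solution for $s=2^j$.*

PROOF. We first claim that, for each $B$ as above, every $z\in\mathbb R^B$ splits as $z'+z''$ with

$$\|v(z')\|_j\le\sqrt d\,\beta\,|z|_2,\qquad|z''|_2\le\sqrt d\,\beta\,\|v(z)\|_j. \tag{3.6}$$

By John's ellipsoid theorem there is a Hilbert norm $G$ on $\mathbb R^B$ with $\|v(z)\|_j\le G(z)\le\sqrt d\,\|v(z)\|_j$. By regularity and the minimax principle, each singular value of $G$ relative to $|\cdot|_2$ is at most $\sqrt d\,\beta$ or at least $1/\beta$. Take $z'$ and $z''$ to be the components of $z$ along these two groups of principal axes. This proves (3.6).

Put $\kappa=\gamma^3/4=d\,3^{d+1}\beta$. Let $x^0$ equal $\pi_s$ on $\Theta$ and $-1$ at $*$. We construct vectors $x^0,x^1,\dots$ with strictly decreasing supports. Each coordinate of $x^k$ will be the corresponding coordinate of $x^0$ times a number in $[0,2^k]$, and $\|v(x^k)\|_j\le3^k$. For $k=0$ this holds by (3.4).

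Suppose $x^k$ is given. If it is zero, stop with $y=0$. Otherwise, among the $v_i$ with $x_i^k\ne0$, choose a basis $(v_i)_{i\in B}$ of their span with maximal volume. By Cramer's rule, each of these $v_i$ has coefficients of modulus at most one in this basis. So $v(x^k)=v(z)$ for some $z\in\mathbb R^B$ with $|z|_\infty\le|x^k|_1\le2^{k+1}$. Since $k\le d$, the splitting (3.6) gives

$$\|v(x^k-z'')\|_j\le d\,2^{k+1}\beta\le\kappa,\qquad|z''|_1\le d\,3^k\beta.$$

If $|z''_i|\le|x_i^k|$ for every $i$, stop with $y=x^k-z''$.

Otherwise, let $t$ be a real number of smallest modulus for which $x^k+tz''$ has a new zero coordinate, and put $x^{k+1}=x^k+tz''$. Then $|t|<1$ and $|tz_i''|\le|x_i^k|$ for all $i$. So no coordinate changes sign or more than doubles. Also $\|v(x^{k+1})\|_j\le2\cdot3^k+\kappa\le3^{k+1}$.

The procedure stops at some $k\le d$. Each coordinate of $y$ is that of $x^0$ times a number in $[0,2^{K+2}]$, and

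$$\|v(y)\|_j\le\kappa,\qquad|y-x^0|_1\le d\beta\sum_{k\le d}3^k\le\kappa.$$

In particular $|y_*+1|\le\kappa$. Let $\rho(\theta)=y_\theta/|y_*|$. Then $0\le\rho\le2^{K+3}\pi_s$, $\|\rho-\pi_s\|\le2\kappa$ and $\|v(\rho)-v_*\|_j\le2\kappa$. By convexity, the last bound gives $\Psi(v(\rho)-v_*)\le4\kappa\bar H/s=\gamma^3\bar H/s$. □

**Theorem 3.2** *Let $\Theta$ have $K\ge2$ points, all charged by $\pi_0$, and let $\bar H$, $\Lambda$ and $N$ be as above.*

*(i) For $0<\epsilon\le1$, the inequality $F_{2^j}\le\epsilon\bar H2^{-j}$ holds for all but at most $CKN(K+\log(1/\epsilon))$ of the indices $j$ with $2^{j-1}\ge\Lambda$.*

*(ii) The iterates converge absolutely, and*

$$\sum_{n\ge0}\|\pi_{n+1}-\pi_n\|\le\sqrt2\sum_{n\ge0}\delta_n\le C\sqrt{\bar H\,(K^2N+\log\Lambda)}.$$

*For uniform $\pi_0$ the right side is at most $CK\sqrt{N\log K}$, and hence at most $CK2^{K/2}\sqrt{\log K}$.*

PROOF. Take $\gamma=c(\epsilon/K)^2$ with $c$ small, and take $\beta$ as in Lemma 3.5. If $j-1$ is $\beta$-regular and $2^{j-1}\ge\Lambda$, Lemmas 3.4 and 3.5 give $e_j^2\le\epsilon\bar H$. Since $\log(1/\beta)\le C(K+\log(1/\epsilon))$, part (i) follows from (3.5).

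For (ii), by (2.3) it suffices to bound $\sum e_j$. Let $b=KN$, so that $\log b\le CK$. Consider first the indices with $2^{j-1}<\Lambda$ or $e_j>\sqrt{\bar H}/b$. By (i) there are at most $C(K^2N+\log\Lambda)$ of them. By Cauchy–Schwarz and (2.3), their contribution satisfies the stated bound.

Group the remaining indices with $e_j>0$ according to $2^{-i-1}<be_j/\sqrt{\bar H}\le2^{-i}$, for $i\ge0$. By (i), group $i$ has at most $Cb(K+i)$ members. These indices therefore contribute at most $C\sqrt{\bar H}\sum_i2^{-i}(K+i)\le CK\sqrt{\bar H}$.

For uniform $\pi_0$ we have $\bar H\le\Lambda=\max(1,\log K)$. □

**Remark 3.2** Lemma 2.2 alone bounds the number of exceptions in (i) by $2/\epsilon$. For fixed $K$ and $\pi_0$, the theorem replaces this by a multiple of $\log(2/\epsilon)$, uniformly over kernels and data.

### 3.3 Application

Let $m$ be the empirical distribution of $x_1,\dots,x_M$, and suppose that the mixing distribution is estimated on a grid of $K$ points. Assume that each observation has positive density at some grid point. A maximum likelihood estimator then exists and satisfies (1.1). Start the algorithm from the uniform distribution.

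Here $r\le M$. So Theorem 3.2 bounds the length of the path by

$$\mathcal L=CK\sqrt{\log K}\ \min\{2^{K/2},(K+2)^{(M+1)/2}\},$$

which is polynomial in the grid size for a fixed sample size. It holds however close the component densities are to one another, and whether or not the estimator is unique.

Consequently an estimate $\int\varphi\,d\pi_n$ with $|\varphi|\le1$ can change by more than $\epsilon$ on at most $\mathcal L/\epsilon$ disjoint time intervals. By (2.2), the empirical Bayes posteriors satisfy the same length bound on average:

$$\frac1M\sum_{i=1}^M\sum_{n\ge0}\|\pi_{n+1}(\cdot|x_i)-\pi_n(\cdot|x_i)\|\le\mathcal L.$$

## 4 A Lower Bound for the Length

### 4.1 Preliminary Results

We say that a polytope has *size* $d$ if it is an affine image of a bounded polyhedron defined by $d$ linear inequalities and any number of equations. Let $E(p)=\sum p_i\log p_i$, and let $\Sigma$ be the set of probability vectors in $\mathbb R^3$.

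The first lemma shows that $T_m$ can follow the entropy-penalized path of a linear program. The relation between such paths and entropic gradient flows is known; see Iusem, Svaiter & da Cruz Neto (1999).

**Lemma 4.1** *Let $Q\subset\Sigma\times\mathbb R$ be a non-empty polytope of size $d$. For $t>0$, let $x(t)$ be the first component of the minimizer of $E(x)+t\tau$ over $(x,\tau)\in Q$. Let $0<t_1\le\dots\le t_l$ and $\epsilon>0$. Then there is a model with $K=d+3$, finite $\mathcal X$ and $f>0$ whose iterates from the uniform start satisfy*

$$\|\pi_{n_i}-(x(t_i),0)\|\le\epsilon,\qquad i=1,\dots,l,$$

*for some $n_1\le\dots\le n_l$.*

PROOF. Let $y\in\mathbb R_+^d$ be the vector of slacks in the $d$ inequalities. The polyhedron is bounded, so $x$ and $\tau$ are affine functions of $y$. Using $\sum x_i=1$ to absorb constants, we may describe the possible pairs $(x,y)$ as a bounded set

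$$Q'=\{x\in\Sigma,\ y\ge0:\ B_1x+B_2y=0\},\qquad\text{with }\tau=c_1\cdot x+c_2\cdot y.$$

For $\delta>0$ put $B=(B_1,B_2/\delta)$ and $\ell=(c_1,c_2/\delta)$. Since $Q'$ is bounded, the probability vectors $p\in\mathbb R^K$ with $Bp=0$ are exactly the vectors $(x,\delta y)/(1+\delta|y|_1)$ with $(x,y)\in Q'$. Let $p^\delta(t)$ minimize $E(p)+t\ell\cdot p$ among them. As $\delta\to0$, this objective converges to $E(x)+t\tau$ uniformly on $Q'$. So $p^\delta(t)\to(x(t),0)$. Fix a small $\delta$.

Next let $\Phi(p)=\ell\cdot p+\frac\lambda2|Bp|_2^2$ and $G=\nabla\Phi(p)$. Starting from the uniform vector, solve

$$\dot p_\theta=-p_\theta(G_\theta-G\cdot p). \tag{4.1}$$

Along the solution $\Phi$ is non-increasing. For a fixed probability vector $q$ with $Bq=0$,

$$\frac d{dt}I_0(p,q)=G\cdot(q-p)\le\Phi(q)-\Phi(p).$$

Hence $t(\Phi(p(t))-\ell\cdot q)\le\log K$. For fixed $t>0$, it follows that $Bp(t)\to0$ as $\lambda\to\infty$.

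Integrating (4.1) shows that $\log p(t)+t\ell$ is a linear combination of the rows of $B$ and the constant vector. So $p(t)$ minimizes $E(q)+t\ell\cdot q$ over the probability vectors with $Bq=Bp(t)$. By Hoffman (1952), the distance from a point to the solution set of a consistent linear system is at most a constant times its residual, with a constant depending only on the matrix. This set therefore contains a point within $O(|Bp(t)|_2)$ of $p^\delta(t)$. By continuity and strict convexity of $E$, we get $p(t)\to p^\delta(t)$ as $\lambda\to\infty$. Fix a large $\lambda$.

Finally, suppose $B$ has $R$ rows. Let $m$ be uniform on $\{0,\pm1,\dots,\pm R\}$, and for small $h>0$ put

$$f(0,\theta)=1-h\ell_\theta,\qquad f(\pm i,\theta)=1\pm\sqrt{h\lambda/2}\,B_{i\theta}.$$

Adding an unobserved point with value $1+h\ell_\theta$ makes these functions probability densities with respect to the uniform law. Combining the terms for $i$ and $-i$, we find

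$$g_p(\theta)=1-\frac h{2R+1}(G_\theta-G\cdot p)+O(h^2),$$

uniformly on the simplex. So $T_m$ is an Euler scheme for (4.1), with local error $O(h^2)$. It converges to the solution on bounded time intervals as $h\to0$. □

The second lemma uses the reflection construction of Ben-Tal & Nemirovski (2001) and Kaibel & Pashkovich (2011).

**Lemma 4.2** *Let $\rho>1$, $z_0>0$ and $z_i=z_0\rho^{2i}$. The polygon with vertices $(z_i,\sqrt{z_i})$, $0\le i\le2^k$, has size $2k+2$. Its upper boundary $\varphi$ is strictly increasing and satisfies*

$$\sqrt z\big/\cosh\big(\tfrac12\log\rho\big)\le\varphi(z)\le\sqrt z.$$

*Equality holds on the right at the nodes, and on the left at the geometric means of adjacent nodes.*

PROOF. By scaling, take $z_0=1$. Let $\mathcal C_k$ be the cone generated by $\zeta_i=(\rho^{2i},\rho^i,1)$, $0\le i\le2^k$. The cone $\mathcal C_0$ needs two inequalities.

Put $b=\rho^{2^{k+1}}$ and $l(y)=by_3-y_1$, which is non-negative on $\mathcal C_k$. The linear map $y\mapsto y+l(y)(1,0,-1/b)$ sends $\zeta_i$ to a positive multiple of $\zeta_{2^{k+1}-i}$. Therefore

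$$\mathcal C_{k+1}=\{y+t(1,0,-1/b):\ y\in\mathcal C_k,\ 0\le t\le l(y)\},$$

which adds two inequalities. The polygon is the section where the third coordinate is one. The auxiliary variables are bounded on this section, because the second coordinate is preserved and is positive on every generator.

The bounds on $\varphi$ follow from the formula $\varphi(z)=(z+\sqrt{z_iz_{i+1}})/(\sqrt{z_i}+\sqrt{z_{i+1}})$ on $[z_i,z_{i+1}]$. □

### 4.2 Main Result

The proof builds a penalized path that zigzags many times. Penalized paths of infinite length for general convex functions appear in Bolte & Pauwels (2022), and linear programs with long central paths in Allamigeon, Benchimol, Gaubert & Joswig (2018).

**Theorem 4.1** *For every sufficiently large $K$ there is a model with $K$ parameter points, finite $\mathcal X$ and $f>0$ whose iterates from the uniform start satisfy*

$$\sum_n\|\pi_{n+1}-\pi_n\|\ge2^{c\sqrt K}.$$

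PROOF. Let $J=2^k$ with $k\ge7$. We use three interpolants from Lemma 4.2:

- $\varphi_+$, with nodes $e^{4i}$ for $0\le i\le J$;
- $\varphi_-$, with nodes $e^{4i-2}$ for $0\le i\le2J$;
- $\varphi$, with nodes $e^{-2+2i/J}$ for $0\le i\le2J^2$.

The function $\varphi$ maps its domain into itself. For $1\le\tau\le e^{4J}$, let $b_\pm(\tau)$ be the result of applying $\varphi$ to $\varphi_\pm(\tau)$ a total of $k+4$ times. Each application halves the logarithm, with an error of at most $1/(8J^2)$. Hence

$$0\le\frac{\log\varphi_\pm(\tau)}{16J}-\log b_\pm(\tau)\le\frac1{4J^2},\qquad 0.99\le b_\pm(\tau)\le1.14.$$

Put $\beta_\pm=(2-b_\pm)/100$. These functions are convex and strictly decreasing, with values in $[0.008,0.011]$. At $\tau_i=e^{2i}$, for $0<i<2J$, we have $\log(\varphi_+/\varphi_-)=(-1)^i\log\cosh1$. Since $\log\cosh1>0.43$,

$$(-1)^{i+1}\big(\beta_+(\tau_i)-\beta_-(\tau_i)\big)\ge\frac1{5000J}. \tag{4.2}$$

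Write points of $\Sigma$ as $x=(\frac13+\alpha+w,\ \frac13+\alpha-w,\ \frac13-2\alpha)$, and let $\varepsilon=J^{-1/2}$. Define

$$Q=\{(x,\tau)\in\Sigma\times[1,e^{4J}]:\ \alpha+\varepsilon w\ge\beta_+(\tau),\ \ \alpha-\varepsilon w\ge\beta_-(\tau)\}.$$

Introduce a variable for each intermediate value in the two compositions, and require each consecutive pair to lie in the corresponding polygon. The upper boundaries are increasing, so the largest possible final values are $b_\pm(\tau)$. Thus $Q$ has size $O(k^2)$.

Let $x^i$, with coordinates $\alpha_i$ and $w_i$, minimize $E$ on the slice $\tau=\tau_i$. We claim that

$$(-1)^{i+1}w_i\ge10^{-4}\varepsilon. \tag{4.3}$$

By symmetry take $i$ odd. If the second constraint is active, subtracting it from the first gives $2\varepsilon w_i\ge\beta_+-\beta_-$. Then (4.3) follows from (4.2).

Suppose that it is not active. The slice contains the positive vector with $(\alpha,w)=(0.02,0)$, so the entropy minimizer is positive. The Lagrange conditions at $x=x^i$ give

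$$\log(x_1/x_2)=\varepsilon\log(x_1x_2/x_3^2)\ge0.$$

So $w_i\ge0$, and we may assume $w_i\le0.004$. The first constraint then gives $\alpha_i\ge0.004$. Hence $x_1,x_2\ge\frac13$ and $x_3\le\frac13-0.008$. It follows that $6w_i\ge\log(x_1/x_2)\ge0.048\,\varepsilon$, which proves (4.3).

The minimum of $E$ on a slice is a convex function of $\tau$. It is strictly decreasing, because both constraints relax strictly as $\tau$ grows and the uniform vector is never feasible. So it has a subgradient $-t_i<0$ at $\tau_i$, and the $t_i$ are monotone in $i$. In the notation of Lemma 4.1, $x^i=x(t_i)$.

By (4.3), $\|x^{i+1}-x^i\|\ge4\cdot10^{-4}J^{-1/2}$ for each of the $2J-2$ consecutive pairs. Lemma 4.1 now gives a model with $K=O(k^2)$ whose path has length at least $c\,2^{k/2}$. Repeating an inequality raises the size by one, so every large $K$ is covered. □

**Remark 4.1** The largest length from the uniform start thus lies between $2^{c\sqrt K}$ and $CK2^{K/2}\sqrt{\log K}$. We have not determined its exact order. We also leave open whether, for fixed $K$, the total variation length is bounded uniformly in the starting point.

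## References

Allamigeon, X., Benchimol, P., Gaubert, S. & Joswig, M. (2018). Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* **2**, 140-178.

Aubin-Frankowski, P.-C., Korba, A. & Léger, F. (2022). Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *Adv. Neural Inf. Process. Syst.* **35**.

Ben-Tal, A. & Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26**, 193-205.

Bolte, J. & Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **195**, 553-603.

Carne, T. K. (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.* **109**, 399-405.

Chae, M., Martin, R. & Walker, S. G. (2017). Applications of an algorithm for solving Fredholm equations of the first kind. arXiv:1709.02695.

Csiszár, I. & Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions* **Suppl. 1**, 205-237.

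Dempster, A. P., Laird, N. M. & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39**, 1-38.

Gupta, C., Balakrishnan, S. & Ramdas, A. (2021). Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* **22**.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263-265.

Iusem, A. N., Svaiter, B. F. & da Cruz Neto, J. X. (1999). Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. *SIAM J. Control Optim.* **37**, 566-588.

Kaibel, V. & Pashkovich, K. (2011). Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*. Springer, Berlin.

Manselli, P. & Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* **38**, 211-227.

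Noll, D. (preprint). Convergence of the EM algorithm via proximal techniques.

Pouchol, C. & Verdier, O. (2020). The ML-EM algorithm in continuum: sparse measure solutions. *Inverse Problems* **36**. arXiv:1909.01966.

Resmerita, E., Engl, H. W. & Iusem, A. N. (2007). The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis. *Inverse Problems* **23**, 2575-2588.

Shyamalkumar, N. D. (1996). Cyclic $I_0$ projections and its applications in statistics. Technical Report #96-24, Department of Statistics, Purdue University.

Tanner, M. A. & Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. *J. Amer. Statist. Assoc.* **82**, 528-540.

Vavasis, S. A. & Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* **74**, 79-120.
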